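# A Short Proof that $L_1$ Principal Components Are Computable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markopoulos, Karystinos, and Pados showed that the $L_1$ maximum-projection principal component of $N$ samples of fixed dimension can be computed exactly with complexity $\mathcal O(N^d)$, where $d$ is the rank of the data. We give a short, self-contained proof that holds for every data matrix. One bit flip and one rescaling show that the optimal sign vector can be read off the solution of one of $\mathcal O(N^{d-1})$ explicit systems of $d$ linear equations. No sample is orthogonal to that solution, so there are no sign ambiguities to resolve. The proof uses no cell enumeration, recursion, perturbation, or general-position assumption. The same construction yields multiple $L_1$ components.

## I. Introduction

Signal subspaces obtained by singular-value decomposition (SVD) can be pulled far off course by a few faulty samples. One remedy is to maximize the $L_1$ norm of the projected data in place of the $L_2$ norm [3], [4]. The resulting problem is NP-hard in general. The main theorem of Markopoulos, Karystinos, and Pados [1, Proposition 3], [2] states that, in fixed dimension, it is solvable with complexity $\mathcal O(N^{\operatorname{rank}(\mathbf X)})$, where $\mathbf X$ is the matrix of the $N$ samples.

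Their proof lists the cells cut out by the hyperplanes orthogonal to the samples. It reaches each cell through a point on its boundary. At such a point some of the wanted signs are undefined, and recovering them takes further work, particularly when the data are degenerate.

In this work, we reach the optimal cell through an interior point. Optimality keeps the solution away from every hyperplane by an explicit amount. We can therefore move the walls of the optimal cell inward by amounts known in advance, and take a corner of the smaller region. The whole argument consists of three short steps, given in Section III-C. Section IV extends it to several components.

## II. Problem Statement

Let $\mathbf X=[\mathbf x_1\;\cdots\;\mathbf x_N]\in\mathbb R^{D\times N}$ and $1\le K\le D$. We seek

$$
\mathbf R_{L_1}\in\operatorname*{arg\,max}_{\mathbf R\in\mathbb R^{D\times K},\ \mathbf R^T\mathbf R=\mathbf I_K}\|\mathbf X^T\mathbf R\|_1, \tag{1}
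$$

where $\|\cdot\|_1$ sums the absolute values of all entries.

Zero samples do not affect (1), so we delete them. If no sample remains, every $\mathbf R$ is optimal. Otherwise, let $\mathcal L$ be the span of the samples and $d=\dim\mathcal L=\operatorname{rank}(\mathbf X)\ge1$. Nothing else is assumed about the data.

Complexity counts operations on real numbers, with $D$ fixed. In particular, Gaussian elimination finds $d$ and a basis of $\mathcal L$ at cost $\mathcal O(N)$. In Section IV, as in [2], an SVD of a $D\times K$ matrix has constant cost. We set $\operatorname{sgn}(0)=1$, although this choice plays no role.

## III. The $L_1$-norm Principal Component

This section treats $K=1$. We first reprove the known binary reformulation and hardness result, then review earlier work, and then prove the main theorem.

### A. Binary Reformulation and Hardness of the Problem

*Proposition 1 ([1]):* If $\mathbf b_{\rm opt}$ maximizes $\|\mathbf X\mathbf b\|_2$ over $\mathbf b\in\{\pm1\}^N$, then $\mathbf r_{L_1}=\mathbf X\mathbf b_{\rm opt}/\|\mathbf X\mathbf b_{\rm opt}\|_2$ solves (1), with value $\|\mathbf X\mathbf b_{\rm opt}\|_2$.

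*Proof:* Exchanging two maximizations gives

$$
\max_{\|\mathbf r\|_2=1}\|\mathbf X^T\mathbf r\|_1=\max_{\mathbf b}\max_{\|\mathbf r\|_2=1}\mathbf r^T\mathbf X\mathbf b=\|\mathbf X\mathbf b_{\rm opt}\|_2 .
$$

This value is positive because $\mathbf X\ne\mathbf 0$. It is attained at $\mathbf r_{L_1}$ because $\|\mathbf X^T\mathbf r_{L_1}\|_1\ge\mathbf r_{L_1}^T\mathbf X\mathbf b_{\rm opt}=\|\mathbf X\mathbf b_{\rm opt}\|_2$. $\square$

*Proposition 2 ([6], [1]):* When $D$ is part of the input, (1) is NP-hard for $K=1$.

*Proof:* We use the standard reduction from maximum cut [17]. Given a graph on $N$ vertices, give $\mathbf X$ one row $(\mathbf e_i-\mathbf e_j)^T$ for each edge $ij$. Then $\|\mathbf X\mathbf b\|_2^2$ is four times the size of the cut defined by $\mathbf b$, and Proposition 1 applies. $\square$

### B. Existing Approaches in Literature

Fixed-point iterations [3], [4] and bit flipping [5] are fast, but may stop short of the optimum. Exact methods take one of three routes.

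1. **Auxiliary angles.** Following [7], the proof in [1], [2] takes a vector $\mathbf c\in\mathcal L$ orthogonal to $d-1$ independent samples and forms $\operatorname{sgn}(\mathbf X^T\mathbf c)$. It then resolves the $d-1$ undefined signs. If other samples lie in the span of the chosen ones, as many as $N-1$ signs are undefined, and an additional argument is required.

2. **General cell enumeration.** Allemand *et al.* [8] reduce the problem to listing the vertices of a zonotope, or equivalently the cells of a hyperplane arrangement. These can be listed by incremental construction [9], by reverse search [10], or by the recursion of Ben-Ameur and Neto [11]. Incremental construction gives the better bound $\mathcal O(N^{d-1})$ for $d\ge3$, with considerably more machinery. The recent treatment in [13] also leaves the enumeration to arrangement algorithms.

3. **Local optimality.** Çela, Klinz, and Meyer [12] treat broader classes of fixed-rank binary quadratic programs by enumerating candidates derived from local optimality conditions. This route is the closest in spirit to ours.

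The individual ingredients of our proof are known. Inequality (4) below is the usual single-flip condition, found in [5, Proposition 3] and in more general form in [13, Theorem 3.2]. Describing a cell by inequalities with positive thresholds is standard (see [14]), as is slicing a central arrangement parallel to one of its hyperplanes (see [15]). Step 3 is the textbook proof that a polyhedron containing no line has a vertex.

What we add is that (4) supplies explicit thresholds and an explicit slice that are compatible with each other. The thresholds remove all sign ambiguities, and the slice saves the factor $N$ needed to reach $\mathcal O(N^d)$. We have not seen this combination elsewhere.

### C. Computation of the $L_1$ Principal Component in Polynomial Time

*Proposition 3 (main theorem of [1]):* For fixed $D$, an $L_1$ principal component of any $\mathbf X\in\mathbb R^{D\times N}$ of rank $d\ge1$ can be computed with complexity $\mathcal O(N^d)$ and storage $\mathcal O(N)$.

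*Proof:* Define the positive thresholds

$$
t_1=\|\mathbf X^T\mathbf x_1\|_1,\qquad t_n=\|\mathbf x_n\|_2^2\quad(n\ge2). \tag{2}
$$

For each index set $\mathcal I\ni1$ such that $(\mathbf x_n)_{n\in\mathcal I}$ is a basis of $\mathcal L$, and each choice of signs, the system

$$
\mathbf x_1^T\mathbf w=t_1,\qquad \mathbf x_n^T\mathbf w=\pm t_n\quad(n\in\mathcal I\setminus\{1\}) \tag{3}
$$

has exactly one solution $\mathbf w\in\mathcal L$. Let $\mathcal S$ be the set of the resulting vectors $\operatorname{sgn}(\mathbf X^T\mathbf w)$.

There are at most $2^{d-1}\binom{N-1}{d-1}$ systems. Solving one costs $\mathcal O(1)$, and forming and evaluating its candidate costs $\mathcal O(N)$. Keeping only the best candidate so far, we maximize $\|\mathbf X\mathbf b\|_2$ over $\mathcal S$ within the stated bounds.

Now let $\mathbf b$ maximize $\|\mathbf X\mathbf b\|_2$ over $\{\pm1\}^N$, negated if necessary so that $b_1=1$. By Proposition 1, it suffices to show that $\mathbf b\in\mathcal S$. Put $\mathbf v=\mathbf X\mathbf b\in\mathcal L$.

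*Step 1 (flip).* Flipping $b_n$ cannot increase the norm, so $\|\mathbf v-2b_n\mathbf x_n\|_2^2\le\|\mathbf v\|_2^2$. That is,

$$
b_n\mathbf x_n^T\mathbf v\ge\|\mathbf x_n\|_2^2\quad\text{for all }n. \tag{4}
$$

*Step 2 (rescale).* By (4) and (2), $0<\mathbf x_1^T\mathbf v\le t_1$. Multiplying $\mathbf v$ by $t_1/(\mathbf x_1^T\mathbf v)\ge1$ therefore gives a vector $\mathbf w\in\mathcal L$ with

$$
\mathbf x_1^T\mathbf w=t_1,\qquad b_n\mathbf x_n^T\mathbf w\ge t_n\quad(n\ge2). \tag{5}
$$

*Step 3 (move to a corner).* Among all $\mathbf w\in\mathcal L$ that satisfy (5), choose one for which $\mathcal T=\{n: b_n\mathbf x_n^T\mathbf w=t_n\}$ is largest. We claim that the samples indexed by $\mathcal T$ span $\mathcal L$.

If not, some nonzero $\mathbf h\in\mathcal L$ is orthogonal to all of them. It cannot be orthogonal to every sample, so, negating $\mathbf h$ if necessary, $b_m\mathbf x_m^T\mathbf h<0$ for some $m\notin\mathcal T$. Move $\mathbf w$ in the direction $\mathbf h$ until an inequality outside $\mathcal T$ first becomes an equality. This preserves (5) and enlarges $\mathcal T$, a contradiction.

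Since $1\in\mathcal T$, we can extend $\mathbf x_1$ to a basis of $\mathcal L$ indexed by some $\mathcal I\subseteq\mathcal T$. Thus $\mathbf w$ solves one of the systems (3). All thresholds are positive, so (5) gives $\operatorname{sgn}(\mathbf X^T\mathbf w)=\mathbf b$. Hence $\mathbf b\in\mathcal S$. $\square$

Fig. 1 gives the complete algorithm, where $\mathbf X_{\mathcal I}$ denotes the columns of $\mathbf X$ indexed by $\mathcal I$. For rational data, every quantity is rational until the final normalization.

> **Input:** $\mathbf X$ of rank $d$, with no zero column.
>
> 1. Compute $t_1,\dots,t_N$ by (2). Set $\mathbf p\leftarrow\mathbf 0$.
> 2. For each $\mathcal I\ni1$ with $|\mathcal I|=\operatorname{rank}(\mathbf X_{\mathcal I})=d$, and each right-hand side $\mathbf y$ of (3):
>    - $\mathbf w\leftarrow\mathbf X_{\mathcal I}(\mathbf X_{\mathcal I}^T\mathbf X_{\mathcal I})^{-1}\mathbf y$
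>    - $\mathbf q\leftarrow\mathbf X\operatorname{sgn}(\mathbf X^T\mathbf w)$
>    - if $\mathbf q^T\mathbf q>\mathbf p^T\mathbf p$, then $\mathbf p\leftarrow\mathbf q$
>
> **Output:** $\mathbf r_{L_1}=\mathbf p/\|\mathbf p\|_2$.

*Fig. 1. Exact computation of the $L_1$ principal component with complexity $\mathcal O(N^d)$, for every rank and for arbitrary data.*

*Remark (sorting).* For $d=2$, [1] quotes the sharper bound $\mathcal O(N\log N)$, obtained by sorting [16]. The same device applies here for every $d\ge2$.

Omit from (3) one equation other than the first. The remaining equations define one of $\mathcal O(N^{d-2})$ lines in $\mathcal L$. Along such a line, each $\mathbf x_n^T\mathbf w$ is either constant or changes sign at a single root. Sort these roots and pass through them in order, taking coincident roots in any order. Each root flips one bit and changes $\mathbf X\mathbf b$ by $\pm2\mathbf x_n$, at cost $\mathcal O(1)$.

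The point found in Step 3 lies on one of these lines and is orthogonal to no sample, so its sign vector is visited. Keeping the longest $\mathbf X\mathbf b$ encountered solves the problem with complexity $\mathcal O(N^{d-1}\log N)$ and storage $\mathcal O(N)$. This time bound is already known by other means (see [2, Section III-C]).

## IV. Multiple $L_1$-norm Principal Components

We now take $2\le K\le D$.

### A. Existing Approaches in Literature

The greedy method of [3] and the joint iterations of [4], [5] carry no guarantee of optimality. In [1], problem (1) is reduced to maximizing the nuclear norm $\|\mathbf X\mathbf B\|_*$, the sum of the singular values, over binary matrices $\mathbf B$. An exact algorithm of complexity $\mathcal O(N^{K(d-1)+1})$ is announced there and developed in [2]. We recover both results. The only new task is to prove (4) for each column of an optimal $\mathbf B$.

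### B. Exact Computation of Multiple $L_1$ Principal Components

*Proposition 4 ([1]):* Let $\mathbf B$ maximize $\|\mathbf X\mathbf B\|_*$ over $\{\pm1\}^{N\times K}$. Let $\mathbf X\mathbf B=\mathbf U\boldsymbol\Sigma\mathbf Z^T$ be an SVD, with $\mathbf U$ of size $D\times K$ and $\mathbf Z$ of size $K\times K$. Then $\mathbf R_{L_1}=\mathbf U\mathbf Z^T$ solves (1), with value $\|\mathbf X\mathbf B\|_*$.

*Proof:* For any $D\times K$ matrix $\mathbf A$ with such an SVD, and any feasible $\mathbf R$,

$$
\operatorname{tr}(\mathbf R^T\mathbf A)=\sum_j\sigma_j\mathbf u_j^T\mathbf R\mathbf z_j\le\sum_j\sigma_j=\|\mathbf A\|_*, \tag{6}
$$

with equality at $\mathbf R=\mathbf U\mathbf Z^T$. Also, $\|\mathbf X^T\mathbf R\|_1$ is the maximum of $\operatorname{tr}(\mathbf R^T\mathbf X\mathbf B')$ over $\mathbf B'\in\{\pm1\}^{N\times K}$. Exchange the two maximizations as in Proposition 1. $\square$

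*Proposition 5:* For fixed $D$, problem (1) can be solved with complexity $\mathcal O(N^d+N^{K(d-1)})$, and hence within $\mathcal O(N^{K(d-1)+1})$.

*Proof:* Construct $\mathcal S$ as before, but with $t_1=K\|\mathbf X\|_1^2$. Take an optimal $\mathbf B$ and negate columns so that its first row is positive. This does not change $\mu=\|\mathbf X\mathbf B\|_*$. Let $\mathbf R=\mathbf U\mathbf Z^T$ be as in Proposition 4, and let $\mathbf b$ and $\mathbf r$ be the $k$th columns of $\mathbf B$ and $\mathbf R$. We show that $\mathbf b\in\mathcal S$.

Given a unit vector $\mathbf a$, let $\mathbf G$ rotate $\mathbf r$ to $\mathbf a$ in a plane containing both, while fixing the orthogonal complement of that plane. The cosine of the rotation angle is $\mathbf a^T\mathbf r$, so $\mathbf u^T\mathbf G\mathbf u\ge\mathbf a^T\mathbf r$ for every unit vector $\mathbf u$. Let $\mathbf B'$ be $\mathbf B$ with entry $(n,k)$ flipped. By (6) and the optimality of $\mathbf B$,

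$$
\begin{aligned}
\mu&\ge\operatorname{tr}\big((\mathbf G\mathbf R)^T\mathbf X\mathbf B'\big)\\
&=\sum_j\sigma_j\mathbf u_j^T\mathbf G\mathbf u_j-2b_n\mathbf a^T\mathbf x_n\\
&\ge\mathbf a^T(\mu\mathbf r-2b_n\mathbf x_n).
\end{aligned}
$$

Since $\mathbf a$ is arbitrary, $\|\mu\mathbf r-2b_n\mathbf x_n\|_2\le\mu=\|\mu\mathbf r\|_2$. As in Step 1, inequality (4) holds for $\mu\mathbf r$. It then also holds for the orthogonal projection $\mathbf v$ of $\mu\mathbf r$ onto $\mathcal L$.

Moreover, $\mu=\|\mathbf X^T\mathbf R\|_1\le K\|\mathbf X\|_1$, so $0<\mathbf x_1^T\mathbf v\le\mu\|\mathbf x_1\|_2\le t_1$. Steps 2 and 3 use nothing else about $\mathbf v$, and they give $\mathbf b\in\mathcal S$.

Now compute and store $\mathbf X\mathbf b$ for all $\mathbf b\in\mathcal S$, at cost $\mathcal O(N^d)$. The stored vectors form $\mathcal O(N^{K(d-1)})$ ordered $K$-tuples, with repetition allowed, and one of these is the optimal $\mathbf X\mathbf B$. Evaluate the nuclear norm of each at cost $\mathcal O(1)$, and apply Proposition 4 to the best. $\square$

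For $d\ge2$ this saves a factor $N$ over the bound stated in [1], [2]. The saving comes only from storing the products $\mathbf X\mathbf b$, which could also be done with the candidate set of [2].

## V. A Worked Example

Consider the rank-$3$ data matrix

$$
\mathbf X=\begin{bmatrix}2&0&1&1&0\\0&1&1&-1&0\\0&0&0&0&1\end{bmatrix}.
$$

Its first four samples are coplanar. A vector orthogonal to two of them is orthogonal to all four, and so leaves four signs undefined rather than $d-1=2$.

The thresholds (2) are $(8,1,2,2,1)$. The admissible index sets are $\{1,j,5\}$ for $j=2,3,4$, and the twelve systems (3) give the following candidates.

| $\mathbf w$ | $\mathbf q=\mathbf X\operatorname{sgn}(\mathbf X^T\mathbf w)$ | $\mathbf q^T\mathbf q$ |
|---|---|---|
| $(4,\pm1,\pm1)$ | $(4,\pm1,\pm1)$ | $18$ |
| $(4,\pm2,\pm1)$ | $(4,\pm1,\pm1)$ | $18$ |
| $(4,\pm6,\pm1)$ | $(2,\pm3,\pm1)$ | $14$ |

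Thus $\mathbf r_{L_1}=(4,1,1)^T/\sqrt{18}$ is optimal, with value $(8+1+5+3+1)/\sqrt{18}=\sqrt{18}$. The coplanar samples need no special treatment.

## VI. Conclusions

We gave an elementary proof of the $\mathcal O(N^{\operatorname{rank}(\mathbf X)})$ theorem of Markopoulos, Karystinos, and Pados. It treats all ranks, all sample sizes, and all degenerate configurations by the same three steps: flip a bit, rescale, and move to a corner. The algorithm is a single loop over small linear systems. With one threshold enlarged, the same loop supplies the candidates for the jointly optimal $K$ components.
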